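\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\ve}{\mathbf{e}}\newcommand{\vf}{\mathbf{f}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\mL}{\mathbf{L}}\newcommand{\mK}{\mathbf{K}}\newcommand{\mG}{\mathbf{G}}
\newcommand{\mM}{\mathbf{M}}\newcommand{\mA}{\mathbf{A}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}\newcommand{\sR}{\mathbb{R}}\newcommand{\sB}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}\newcommand{\Fr}{\mathrm{F}}

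\title{Learning the Hyperbolic Linear Layer:\\ Sharp Rates in Curvature and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperbolic linear layer is a basic tool for aligning Poincar\'e embeddings. We study how many samples it takes to learn this layer under the hyperbolic distance loss. We prove a uniform generalization bound that is explicit in the curvature, the radii of the data, the norm of the weights and the input dimension. The bound does not depend on the output dimension, needs no non-degeneracy assumption, and tends to the Euclidean rate as the curvature vanishes. A minimax lower bound matches it up to a universal constant in the main settings, including weights regularized towards the identity between balls of equal radius. In particular, the clipped layer with $d$ inputs and targets of radius $K_y$ is learned at rate $K_y\sqrt{d/n}$, for every curvature and with no constraint on the weights. In contrast, dimension-free bounds must grow exponentially with the radius. Our results correct and sharpen the consistency theorem of Hoyos-Idrobo (2020).
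\end{abstract}

\section{Introduction}

Hyperbolic spaces represent hierarchical data well because their volume grows exponentially with the radius~\cite{nickel}. Maps between such representations are usually built from the M\"obius matrix multiplication $\vx\mapsto\mL^{\otimes_s}\vx$, the linear layer of hyperbolic neural networks~\cite{ganea}. Exponential growth is a concern for learning. Far from the origin, a tiny change of $\mL$ moves the output a long way, so the layer may be able to fit noise at almost no cost in norm.

Hoyos-Idrobo~\cite{hoyos} used this layer to estimate optimal transport maps between Poincar\'e embeddings and began its statistical analysis. Theorem~1 of that paper states a generalization bound of order $n^{-1/2}$ for the regularized estimator. It assumes that the learned matrix keeps the data away from the origin, and its constants diverge in the Euclidean limit. It also leaves open how the geometry really affects the sample complexity.

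\paragraph{Our contributions.}
We identify the rate. Consider data within distance $\tau$ of the origin in the $d$-dimensional space of curvature $-1/s^2$, with $d\ge2$, and matrices with $\|\mL-\mI\|_\Fr\le1$. Up to universal constants, the minimax excess risk from $n$ samples is
\begin{equation}\label{eq:intro}
s\,\sqrt{\frac mn}\;\sinh^{-1}\!\left(\frac{\sinh(\tau/s)}{\sqrt m}\right),\qquad m=\min\{d,n\}.
\end{equation}
Theorem~\ref{thm:upper} gives the upper bound for all radii, dimensions and Frobenius balls, and Theorem~\ref{thm:lower} gives the lower bound. The rate in Eq.~\ref{eq:intro} never exceeds $\tau\sqrt{d/n}$, although the layer has $d^2$ parameters and the Lipschitz constant of its loss is exponential in $\tau/s$. Theorem~\ref{thm:bias} extends this curvature-free bound to layers with a learned bias. Finally, Proposition~\ref{prop:counter} shows that the dependence on the radius stated in~\cite[Theorem~1]{hoyos} cannot hold.

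\paragraph{Notation.}
Vectors and matrices are set in bold. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_\op$. The angle between two vectors is $\angle(\vv,\vw)\in[0,\pi]$, taken to be $0$ if either vanishes. The letters $c,C$ denote positive universal constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Background}

\subsection{The Poincar\'e ball}

\paragraph{M\"obius addition.}
On $\sB_s^d=\{\vx\in\sR^d:\|\vx\|<s\}$, put
\begin{equation}\label{eq:mobius}
\vx\oplus_s\vy=\frac{(1+2\langle\vx,\vy\rangle/s^2+\|\vy\|^2/s^2)\,\vx+(1-\|\vx\|^2/s^2)\,\vy}{1+2\langle\vx,\vy\rangle/s^2+\|\vx\|^2\|\vy\|^2/s^4}.
\end{equation}
With the distance $d_s(\vx,\vy)=2s\tanh^{-1}(\|-\vx\oplus_s\vy\|/s)$, the ball is the hyperbolic space of curvature $-1/s^2$. The map $\vy\mapsto\vb\oplus_s\vy$ is an isometry with inverse $\vy\mapsto-\vb\oplus_s\vy$~\cite{ungar}.

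\paragraph{Normal coordinates.}
The normal coordinate of $\vx$ is $\vu=d_s(\vzero,\vx)\,\vx/\|\vx\|$, with $\vu=\vzero$ at the origin. For $\mL\in\sR^{p\times d}$, the M\"obius product $T_\mL(\vx)=\mL^{\otimes_s}\vx$ is the point of $\sB_s^p$ with normal coordinate $\mL\vu$~\cite{ganea}. Throughout, $\vu$ and $\vw$ denote the normal coordinates of an input $\vx$ and a target $\vy$.

\paragraph{Clipping.}
Let $\Pi_a$ be the radial projection onto $\{\vy:d_s(\vzero,\vy)\le a\}$. It keeps the direction of a point and replaces its distance $r$ to the origin by $\min\{r,a\}$. It never increases the distance to a point of that ball (Lemma~\ref{lem:geometry}).

\subsection{Hyperbolic regression}

Fix $K_x,K_y>0$. Let $\mathcal P$ be the set of laws of pairs $(\vx,\vy)\in\sB_s^d\times\sB_s^p$ with $d_s(\vzero,\vx)\le K_x$ and $d_s(\vzero,\vy)\le K_y$. We observe $n$ independent pairs from some $P\in\mathcal P$. The true and empirical risks of a map $T$ are
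\[
R(T)=\E\,d_s(T(\vx),\vy),\qquad \hat R(T)=\frac1n\sum_{i=1}^nd_s(T(\vx_i),\vy_i).
\]
For a reference matrix $\mK\in\sR^{p\times d}$ and $B>0$, let $\cL=\{\mL:\|\mL-\mK\|_\Fr\le B\}$. The clipped layer is $\bar T_\mL=\Pi_{K_y}\circ T_\mL$. It satisfies $R(\bar T_\mL)\le R(T_\mL)$. We study the worst-case generalization gap and the minimax excess risk,
\[
\mathfrak U_n=\sup_{P\in\mathcal P}\E\sup_{\mL\in\cL}|R(T_\mL)-\hat R(T_\mL)|,\qquad
\mathfrak M_n=\inf_{\hat T}\sup_{P\in\mathcal P}\Big[\E R(\hat T)-\min_{\mL\in\cL}R(T_\mL)\Big].
\]
The infimum is over all estimators. They may be randomized and need not be linear layers.

\section{Related work}

\paragraph{Generalization in hyperbolic spaces.}
The closest work is~\cite{hoyos}, which adapts a stability argument from Euclidean mapping estimation~\cite{perrot}. Marconi et al.~\cite{marconi} prove an $n^{-1/4}$ rate for a kernel estimator with hyperbolic outputs and squared loss. For embeddings of a finite set of entities, Suzuki et al.\ give bounds that are exponential in the radius~\cite{suzuki21} and later polynomial in it~\cite{suzuki23}. Other results concern networks on curved domains~\cite{sarkar}, learning on trees~\cite{rawal}, and the VC dimension of hyperbolic balls~\cite{bhusal}. We know of no earlier lower bound for the M\"obius layer that reflects the curvature.

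\paragraph{Vector-valued linear prediction.}
Two general methods apply to our problem. Counting parameters gives bounds that scale at least as $\sqrt{dp/n}$. Maurer's vector contraction inequality~\cite{maurer} gives $BK_x\sqrt{p/n}$ times the Lipschitz constant of the loss, which is exponential in the radius. Theorem~\ref{thm:upper} removes the factor $\sqrt p$ from both and interpolates between them. This needs the specific geometry: Magen and Shamir~\cite{magen} show that size-independent uniform convergence can fail for general Lipschitz losses on a Frobenius ball around a reference matrix. For the $\ell_p$ losses of flat space, Woodruff and Yasuda~\cite{woodruff} obtain coresets whose size is independent of the number of responses.

\paragraph{Random projections.}
Writing a norm or an angle as an average over Gaussian projections is a classical idea, as in random hyperplane rounding~\cite{gw}. Projections have also been used to compress finite hyperbolic point sets~\cite{benjamini}, and Liu et al.~\cite{liu} do so by treating radius and angle separately. We project to a plane, inside the analysis only, and use the average to control the loss at all angular scales at once. Clipping~\cite{steinwart} and Assouad's method~\cite{tsybakov} are standard.

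\section{Analysis of the Hyperbolic Linear Layer}

The rate is expressed through
\[
\rho=(\|\mK\|_\op+B)K_x,\qquad \tau=\min\{K_y,\rho\},\qquad m=\min\{d,n\},\qquad q=\min\Big\{1,\frac{BK_x}{\tau\sqrt m}\Big\}.
\]
Here $\rho$ is the largest radius of a prediction, and $\tau$ is the largest radius that both predictions and targets can reach. Define
\begin{equation}\label{eq:rate}
\cE_n=s\,\sqrt{\frac mn}\;\sinh^{-1}\!\Big(q\sinh\frac\tau s\Big).
\end{equation}
The theorems and the proposition below are proved in the supplementary material.

\subsection{Upper and lower bounds}

\paragraph{Consistency.}
The first result holds for all values of the parameters.

\begin{theorem}\label{thm:upper}
Let $P\in\mathcal P$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\sup_{\mL\in\cL}|R(T_\mL)-\hat R(T_\mL)|\le C\cE_n+C(\rho+K_y)\sqrt{\frac{\ln(2/\delta)}n}.
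\end{equation}
\item[(b)] With probability at least $1-\delta$,
\[
\sup_{\mL\in\cL}|R(\bar T_\mL)-\hat R(\bar T_\mL)|\le C\cE_n+CK_y\sqrt{\frac{\ln(2/\delta)}n}.
\]
This also holds for $B=\infty$, where $\cE_n=K_y\sqrt{m/n}$, and then the inputs need not be bounded.
\item[(c)] If $\hat\mL$ minimizes $\hat R(\bar T_\mL)$ over $\cL$, then $\E R(\bar T_{\hat\mL})-\min_{\mL\in\cL}R(T_\mL)\le C\cE_n$.
\end{enumerate}
\end{theorem}

The output dimension $p$ does not appear. Since $q\le1$ and $\sinh^{-1}z\le z$ for $z\ge0$,
\[
\cE_n\le\min\Big\{\tau\sqrt{\frac dn},\ \ \frac{\sinh(\tau/s)}{\tau/s}\,\frac{BK_x}{\sqrt n}\Big\}.
\]
As $s\to\infty$, the loss tends to $\|\mL\vu-\vw\|$ and $\cE_n$ tends to $\min\{\tau\sqrt{m/n},\,BK_x/\sqrt n\}$. This provides the link to the Euclidean setting whose absence is noted in~\cite{hoyos}.

\paragraph{Optimality.}
For the lower bound we assume that the reference layer $T_\mK$ maps the source ball into the target ball.

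\begin{theorem}\label{thm:lower}
Let $d,p\ge2$ and $\|\mK\|_\op K_x\le K_y$. Put $\zeta=1$ if $\mK^\top\mK=(K_y/K_x)^2\mI$, and $\zeta=1-\tau/(\rho+s)$ otherwise. For every $n\ge1$,
\begin{equation}\label{eq:lower}
\mathfrak M_n\ge c\,s\sqrt{\frac mn}\,\sinh^{-1}\!\Big(\zeta q\sinh\frac\tau s\Big)\ge c\,\zeta\,\cE_n.
\end{equation}
Moreover,
\[
\mathfrak M_n\asymp\cE_n\qquad\text{and}\qquad \mathfrak U_n\asymp\cE_n+\frac{\rho+K_y}{\sqrt n}
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\mK^\top\mK=(K_y/K_x)^2\mI$, for example $\mK=\mI$ and $K_x=K_y$;
\item[(ii)] $\rho\ge2K_y$, for example $\mK=\vzero$ and $BK_x\ge2K_y$;
\item[(iii)] $\tau\le s$.
\end{enumerate}
\end{theorem}

We always have $\zeta\ge1/(1+\tau/s)$. So outside these cases the two bounds differ by at most a factor $1+\tau/s$ inside the $\sinh^{-1}$, beyond universal constants.

Case (i) with $\mK=\mI$ and $B=1$ gives Eq.~\ref{eq:intro}. Writing $S=\sinh(\tau/s)$, we find three regimes:
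\[
\mathfrak M_n\asymp
\begin{cases}
s\ln(eS^2/n)&\text{if }n\le\min\{d,S^2\},\\[2pt]
s\sqrt{d/n}\,\ln(eS^2/d)&\text{if }d\le\min\{n,S^2\},\\[2pt]
sS/\sqrt n&\text{if }S^2\le\min\{d,n\}.
\end{cases}
\]
In particular, the excess risk stays above $cs$ until $n$ exceeds $\min\{d,S^2\}$.

\paragraph{Comparison with the earlier bound.}
Theorem~1 of~\cite{hoyos} concerns a minimizer $\hat\mL$ of $\hat R(T_\mL)+\omega\|\mL-\mK\|_\Fr^2$, and its proof takes $\mK=\vzero$. It assumes $\|\hat\mL\vx\|,\|\hat\mL\vy\|\ge1/\Lambda$. We read this as a condition on the support of $P$, since no matrix satisfies it on the whole punctured ball. For $s=\omega=1$ and $\delta=1/2$, the stated conclusion implies that in every dimension, with probability at least $1/2$,
\begin{equation}\label{eq:old}
R(T_{\hat\mL})-\hat R(T_{\hat\mL})\le C(1+\Lambda)(1+K_x)(1+K_y)/\sqrt n.
\end{equation}

\begin{proposition}\label{prop:counter}
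Let $s=\omega=1$, $\mK=\vzero$, $d=p=n^3+2$ and $K_x=K_y=\ln n$. For large $n$ there is $P\in\mathcal P$ such that, with probability at least $1-1/n$, every minimizer $\hat\mL$ satisfies $\|\hat\mL\vx\|,\|\hat\mL\vy\|\ge1/2$ on the support of $P$, and
\[
R(T_{\hat\mL})-\hat R(T_{\hat\mL})\ge\tfrac12\ln n-5.
\]
\end{proposition}

The right side of Eq.~\ref{eq:old} tends to zero in this example, so that bound is false as stated. Its proof uses $\sinh^{-1}(x/a)\le\sqrt{\pi x/2}$ (Lemma~1 in the supplement of~\cite{hoyos}), which fails for small $a$. The qualitative conclusion, a rate $n^{-1/2}$ when all other parameters are fixed, is true by the corollary below.

\subsection{Mapping estimation and bias terms}

\paragraph{Quality of the estimated map.}
In mapping estimation, $\vy=T^*(\vx)$ for an unknown transport map $T^*$. The layer is fitted to surrogate targets $\hat\vy_i$, which are gyrobarycenters computed from an empirical coupling. They depend on the whole sample, and this is harmless for a uniform bound.

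\begin{corollary}\label{cor:me}
Let $\hat\vy_i$ be any data-dependent points with $d_s(\vzero,\hat\vy_i)\le K_y$. Let $\omega>0$, and let $\hat\mL$ minimize $\frac1n\sum_id_s(T_\mL(\vx_i),\hat\vy_i)+\omega\|\mL-\mK\|_\Fr^2$. With probability at least $1-\delta$,
\[
R(T_{\hat\mL})\le\frac1n\sum_id_s(T_{\hat\mL}(\vx_i),\hat\vy_i)+\frac1n\sum_id_s(\hat\vy_i,\vy_i)+C\cE_n+C(\rho+K_y)\sqrt{\frac{\ln(2/\delta)}n},
\]
where $\cE_n$ and $\rho$ are evaluated at $B^2=(\|\mK\|_\op K_x+K_y)/\omega$.
\end{corollary}
\begin{proof}
The objective at $\mK$ is at most $\|\mK\|_\op K_x+K_y$, so $\hat\mL\in\cL$. Apply Eq.~\ref{eq:upper} and the triangle inequality.
\end{proof}

The choice $\hat\vy_i=\vy_i$ gives the corrected form of~\cite[Theorem~1]{hoyos}. In the example of Proposition~\ref{prop:counter}, $\cE_n\sim\frac12\ln n$, so the regularized estimator attains the order of this bound.

\paragraph{Learning the bias.}
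The full layer also applies a M\"obius translation. For $\mL\in\sR^{p\times d}$ and $d_s(\vzero,\vb)\le K_y$, let
\[
\bar T_{\vb,\mL}(\vx)=\vb\oplus_s\Pi_{2K_y}(\mL^{\otimes_s}\vx).
\]
Every target is within $2K_y$ of $\vb$, so clipping again does not increase the loss.

\begin{theorem}\label{thm:bias}
For every $s>0$ and $P\in\mathcal P$, with probability at least $1-\delta$,
\[
\sup_{\vb,\mL}|R(\bar T_{\vb,\mL})-\hat R(\bar T_{\vb,\mL})|\le CK_y\sqrt{\frac{d+p+\ln(2/\delta)}n}.
\]
\end{theorem}

For $2\le p\le d\le n$, the resulting excess risk $K_y\sqrt{d/n}$ is optimal. This follows from Theorem~\ref{thm:lower}(ii) with $\mK=\vzero$ and $B$ large.

\section{Discussion}

Negative curvature weakens norm regularization. It amplifies small rotations of the output, so that in high dimension even a small Frobenius ball can fit exponentially many noisy targets. The damage is limited by the input dimension: for the clipped layer, the rate is never worse than $K_y\sqrt{d/n}$.

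Several questions remain. We have not determined whether the factor $\zeta$ is needed outside cases (i)--(iii), or whether $p$ can be removed from Theorem~\ref{thm:bias}. Our lower bound does not cover $\|\mK\|_\op K_x>K_y$. Finally, the empirical risk is not convex in $\mL$. The uniform bounds apply to the output of any optimizer, but we do not show that the minimax rate can be reached in polynomial time.

\appendix
\section{Supplementary material}

Dividing all points and distances by $s$ commutes with the M\"obius operations and leaves $q$ and $\zeta$ unchanged. We therefore take $s=1$ from now on.

\subsection{Properties of the hyperbolic distance}

Suppose two points have normal coordinates of lengths $r,t$ that form an angle $\theta$. By the hyperbolic law of cosines, their distance $F(r,t,\theta)$ satisfies
\begin{equation}\label{eq:cos}
\cosh F=\cosh r\cosh t-\sinh r\sinh t\cos\theta=\cosh(r-t)+\sinh r\sinh t\,(1-\cos\theta).
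\end{equation}
In particular,
\begin{equation}\label{eq:iso}
F(t,t,2\alpha)=2\sinh^{-1}(\sinh t\,\sin\alpha),\qquad 0\le\alpha\le\pi/2.
\end{equation}

\begin{lemma}\label{lem:geometry}
The function $F$ is nondecreasing in $r$ on $[t,\infty)$, and
\[
|F(r,t,\theta)-F(r',t',\theta')|\le|r-r'|+|t-t'|+\Big|\int_\theta^{\theta'}\min\{\sinh r,\ \sinh t,\ 2/\phi\}\,d\phi\Big|.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\partial_r\cosh F\ge\sinh(r-t)$. By the triangle inequality, $F$ is $1$-Lipschitz in $r$ and in $t$, so it remains to vary $\theta$ with $r,t$ fixed. If $rt=0$, then $F$ does not depend on $\theta$. Otherwise, for $0<\theta<\pi$,
\[
\partial_\theta F=\frac{\sinh r\sinh t\sin\theta}{\sinh F}\ge0.
\]
The hyperbolic law of sines gives $\sinh t\sin\theta\le\sinh F$ and $\sinh r\sin\theta\le\sinh F$. Hence $\partial_\theta F\le\min\{\sinh r,\sinh t\}$. Eq.~\ref{eq:cos} gives $\sinh F\ge\cosh F-1\ge\sinh r\sinh t\,(1-\cos\theta)$. Hence $\partial_\theta F\le\cot(\theta/2)\le2/\theta$.
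\end{proof}

For any $\tau>0$, put $\psi_\tau(\phi)=\min\{\sinh\tau,2/\phi\}$. We will use
\begin{equation}\label{eq:integrals}
\int_0^\pi\psi_\tau\le2\pi\tau,\qquad \int_0^{2/\sinh a}\psi_\tau=2+2\ln\frac{\sinh\tau}{\sinh a}\quad(0<a\le\tau).
\end{equation}
The second is a direct computation. For the first, write $S=\sinh\tau$. Then $\psi_\tau(\phi)\le2S/(1+S\phi/2)$, whose integral over $[0,\pi]$ is $4\ln(1+\pi S/2)\le2\pi\ln(1+S)\le2\pi\tau$.

\subsection{Properties of Gaussian complexity}

Let $f=(f_i(\vartheta))_{i\le n}$ be a bounded family of real numbers indexed by a parameter $\vartheta$. With $g_1,\dots,g_n$ independent standard Gaussians, put
\[
\cG(f)=\frac1n\,\E\sup_\vartheta\sum_{i=1}^ng_if_i(\vartheta).
\]
For a finite positive measure $\mu$, we have $\cG(\int f^\epsilon\,d\mu(\epsilon))\le\int\cG(f^\epsilon)\,d\mu(\epsilon)$. We use three standard facts~\cite{blm,vershynin}.

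\paragraph{(G1) Symmetrization and bounded differences.}
Let $\ell_i(\vartheta)\in[0,M]$ be the losses of a class of predictors on an i.i.d.\ sample. Then $\E\sup(R-\hat R)\le\sqrt{2\pi}\,\E\cG(\ell)$. With probability at least $1-\delta$,
\[
\sup|R-\hat R|\le\sqrt{2\pi}\,\E\cG(\ell)+M\sqrt{\ln(2/\delta)/(2n)}.
\]

\paragraph{(G2) Sudakov--Fernique comparison.}
If two centered Gaussian processes satisfy $\E(X_\vartheta-X_{\vartheta'})^2\le\E(Y_\vartheta-Y_{\vartheta'})^2$ for all $\vartheta,\vartheta'$, then $\E\sup X\le\E\sup Y$. In particular, suppose that
\[
|f_i(\vartheta)-f_i(\vartheta')|\le\sum_{j=1}^3|f^j_i(\vartheta)-f^j_i(\vartheta')|\qquad\text{for all }i,\vartheta,\vartheta'.
\]
Comparison with $\sqrt3\sum_{i,j}g_{ij}f_i^j$ gives $\cG(f)\le\sqrt3\sum_j\cG(f^j)$.

\paragraph{(G3) Polynomial tests.}
Consider a class of sets with $k$ real parameters. Suppose that membership is decided by a fixed Boolean formula in $N$ polynomial inequalities of degree at most $D$ in the parameter and the instance. Then the VC dimension is at most $2k\log_2(8eDN)$~\cite{gj}. By Dudley's entropy bound, the indicators of a class of VC dimension $V$ have $\cG\le C\sqrt{V/n}$, and trivially $\cG\le1$. So $\cG\le C\sqrt{\min\{k,n\}/n}$ when $D$ and $N$ are bounded by universal constants.

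\subsection{Proofs of the upper bounds}

We fix the sample and bound the complexities of the angle, the clipped radius and two planar coordinates of the prediction.

Let $\mG\in\sR^{2\times p}$ and $\mA\in\sR^{2\times2}$ have independent standard Gaussian entries, independent of the $g_i$. Put $\ve(\theta)=(\cos\theta,\sin\theta)$. By rotation invariance, for unit vectors $\vv,\vw\in\sR^p$ at angle $\theta$,
\begin{equation}\label{eq:rot}
(\mG\vv,\mG\vw)\ \text{has the same law as}\ (\mA\ve(\theta),\mA\ve(0)).
\end{equation}

The first lemma is the main step. It charges the angular variation of the loss by the integral of its derivative, instead of the maximum.

\begin{lemma}[Angles]\label{lem:angle}
Let $\psi:(0,\pi]\to[0,\infty)$ be bounded and nonincreasing. There is a bounded function $H$ on $[0,\pi]$ with $|H(\theta)-H(\theta')|\ge|\int_\theta^{\theta'}\psi|$ such that the following hold.
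\begin{enumerate}
\item[(a)] For any vectors $\vu_i\in\sR^d$ and $\vw_i\in\sR^p$, the family $H(\angle(\mL\vu_i,\vw_i))$, indexed by $\mL\in\sR^{p\times d}$, has $\cG\le C\sqrt{m/n}\int_0^\pi\psi$.
\item[(b)] The family $H(\angle(\mL\vu_i,-\vb\oplus_1\vy_i))$, indexed by $(\vb,\mL)\in\sB_1^p\times\sR^{p\times d}$, has $\cG\le C\sqrt{(d+p)/n}\int_0^\pi\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For invertible $\mA$, the map $\Theta_\mA(\theta)=\angle(\mA\ve(\theta),\mA\ve(0))$ is an increasing bijection of $[0,\pi]$ with derivative $|\det\mA|/\|\mA\ve(\theta)\|^2$. Let $c_0>0$ be the probability that $\mA$ has condition number at most $2$. On that event $\Theta_\mA'\in[1/2,2]$, and so $\Theta_\mA(\theta)\le2\theta$. Define
\[
h(\phi)=\int_0^\phi\psi(\epsilon/2)\,d\epsilon,\qquad H(\theta)=\frac2{c_0}\,\E\,h(\Theta_\mA(\theta)).
\]
The function $h\circ\Theta_\mA$ is Lipschitz and nondecreasing. On the event above, its derivative is $\psi(\Theta_\mA(\theta)/2)\,\Theta_\mA'(\theta)\ge\psi(\theta)/2$ almost everywhere. This proves the inequality for the increments of $H$.

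By Eq.~\ref{eq:rot}, for all $\vv,\vw\in\sR^p$,
\begin{equation}\label{eq:mixture}
H(\angle(\vv,\vw))=\frac2{c_0}\,\E_\mG\int_0^\pi\psi(\epsilon/2)\,\mathbf 1\{\angle(\mG\vv,\mG\vw)>\epsilon\}\,d\epsilon.
\end{equation}
Both sides are zero if $\vv$ or $\vw$ vanishes. This is a mixture of indicators with total mass at most $(4/c_0)\int_0^\pi\psi$. It thus suffices to bound the complexity of the indicators for fixed $\mG$ and $\epsilon\in(0,\pi)$.

For $\vz,\vz'\in\sR^2$,
\[
\angle(\vz,\vz')>\epsilon\iff|\det(\vz,\vz')|\cos\epsilon-\langle\vz,\vz'\rangle\sin\epsilon>0,
\]
because the last expression equals $\|\vz\|\|\vz'\|\sin(\angle(\vz,\vz')-\epsilon)$. Depending on the sign of $\cos\epsilon$, this test is the disjunction or the conjunction of two inequalities that are bilinear in $(\vz,\vz')$.

For (a), take $\vz=\mM\vu_i$ and $\vz'=\mG\vw_i$, where $\mM=\mG\mL$. The matrix $\mM$ has only $2d$ entries, so (G3) gives the bound. For (b), Eq.~\ref{eq:mobius} shows that $-\vb\oplus_1\vy_i$ is a positive multiple of
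\[
(1-\|\vb\|^2)\,\vy_i-(1-2\langle\vb,\vy_i\rangle+\|\vy_i\|^2)\,\vb.
\]
Take $\vz'$ to be the image of this polynomial under $\mG$, and apply (G3) with the $2d+p$ parameters $(\mM,\vb)$.
\end{proof}

\begin{lemma}[Clipped radii]\label{lem:radius}
For $a>0$ there is a bounded function $J$ on $[0,\infty)$ such that
\[
|J(r)-J(r')|\ge|\min\{r,a\}-\min\{r',a\}|,
\]
and the family $J(\|\mL\vu_i\|)$, indexed by $\mL\in\sR^{p\times d}$, has $\cG\le Ca\sqrt{m/n}$.
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian and $c_1=\E[|\xi|\mathbf 1\{|\xi|\le1\}]$. Put $J(r)=c_1^{-1}\E\min\{r|\xi|,a\}$. This function is nondecreasing. Restricting to $|\xi|\le1$ shows that $J(r')-J(r)\ge r'-r$ for $r\le r'\le a$, which gives the first claim. For a standard Gaussian vector $\boldsymbol\xi\in\sR^p$,
\[
J(\|\mL\vu_i\|)=c_1^{-1}\,\E\int_0^a\mathbf 1\{\langle\mL^\top\boldsymbol\xi,\vu_i\rangle^2>\epsilon^2\}\,d\epsilon.
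\]
For fixed $\boldsymbol\xi$ and $\epsilon$, apply (G3) with the parameter $\mL^\top\boldsymbol\xi\in\sR^d$.
\end{proof}

Write $\vw_i=t_i\hat\vw_i$, where $t_i=\|\vw_i\|$ and $\hat\vw_i$ is a unit vector, chosen arbitrarily if $t_i=0$. Put
\[
r_i(\mL)=\|\mL\vu_i\|,\qquad\theta_i(\mL)=\angle(\mL\vu_i,\hat\vw_i),\qquad\beta=BK_x/\sqrt n.
\]
The next lemma uses the Frobenius constraint without losing a factor $\sqrt p$.

\begin{lemma}[Planar coordinates]\label{lem:planar}
The families $X_i=r_i\cos\theta_i$ and $Y_i=r_i\sin\theta_i$, indexed by $\mL\in\cL$, satisfy $\cG(X)+\cG(Y)\le C\beta$.
\end{lemma}
\begin{proof}
Since $X_i=\langle\mL\vu_i,\hat\vw_i\rangle$, we have $n\cG(X)=B\,\E\|\sum_ig_i\hat\vw_i\vu_i^\top\|_\Fr\le BK_x\sqrt n$.

We have $\E|\det\mA|=\sqrt{\pi/2}\cdot\sqrt{2/\pi}=1$. So Eq.~\ref{eq:rot} gives
\[
Y_i(\mL)=\E_\mG|\det(\mG\mL\vu_i,\mG\hat\vw_i)|=\E_\mG|\langle\mG\mL\vu_i,\vz_i\rangle|,
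\]
where $\vz_i$ is $\mG\hat\vw_i$ rotated by a right angle. For $\mM\in\sR^{2\times d}$ and integers $j\ge0$, define
\[
W(\mM)=\sum_ig_i\big(|\langle(\mG\mK+\mM)\vu_i,\vz_i\rangle|-|\langle\mG\mK\vu_i,\vz_i\rangle|\big),\qquad Z_j=\sup_{\|\mM\|_\Fr\le2^jB}W(\mM)\ge0.
\]
Let $V^2=\sum_i\|\vu_i\|^2\|\vz_i\|^2$, so that $\E V^2\le2nK_x^2$. Condition on $\mG$. Comparing $W$ with $\sum_ig_i\langle\mM\vu_i,\vz_i\rangle$ by (G2) gives $\E_gZ_j\le2^jBV$. Also, $Z_j$ is a $2^jBV$-Lipschitz function of $(g_i)$. By the Gaussian Poincar\'e inequality, its conditional variance is at most $(2^jBV)^2$. Therefore
\begin{equation}\label{eq:shell}
(\E Z_j^2)^{1/2}\le2^{j+1}BK_x\sqrt n.
\end{equation}

Now fix $\mL\in\cL$. The centered Gaussian matrix $\mG(\mL-\mK)$ satisfies
\[
\E\|\mG(\mL-\mK)\|_\Fr^4\le3\big(\E\|\mG(\mL-\mK)\|_\Fr^2\big)^2\le12B^4.
\]
Let $E_j$ be the event that $j$ is the least nonnegative integer with $\|\mG(\mL-\mK)\|_\Fr\le2^jB$. Markov's inequality gives $\Pr(E_j)\le12\cdot16^{1-j}$. By the Cauchy--Schwarz inequality,
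\[
\sum_ig_i\big(Y_i(\mL)-Y_i(\mK)\big)=\E_\mG W(\mG(\mL-\mK))\le\sum_{j\ge0}\E_\mG[\mathbf 1_{E_j}Z_j]\le C\sum_{j\ge0}4^{-j}(\E_\mG Z_j^2)^{1/2}.
\]
The right side does not depend on $\mL$. Take the supremum over $\mL$ and then the expectation over $(g_i)$. Jensen's inequality and Eq.~\ref{eq:shell} give $n\cG(Y)\le CBK_x\sqrt n\sum_j2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\mL\in\cL$ we have $r_i\le\rho$. The losses of $T_\mL$ and $\bar T_\mL$ are therefore
\[
\ell_i=F(r_i,t_i,\theta_i),\qquad\bar\ell_i=F(\min\{r_i,\tau\},t_i,\theta_i),
\]
and $\min\{r_i,t_i\}\le\tau$. We claim that
\begin{equation}\label{eq:claim}
\cG(\bar\ell)\le C\cE_n,\qquad\cG(\ell)\le C(\cE_n+\beta).
\end{equation}
Drop the index $i$, and use primes for values at a second matrix $\mL'$. We have
\[
(X-X')^2+(Y-Y')^2=(r-r')^2+4rr'\sin^2\frac{\theta-\theta'}2.
\]
Together with $\sin(\phi/2)\ge\phi/\pi$ on $[0,\pi]$ and the Cauchy--Schwarz inequality, this gives
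\begin{equation}\label{eq:polar}
|r-r'|+\min\{r,r'\}\,|\theta-\theta'|\le2|X-X'|+2|Y-Y'|.
\end{equation}
Put $\Gamma=\sinh^{-1}(q\sinh\tau)$, so that $\cE_n=\Gamma\sqrt{m/n}$.

\emph{Case 1: $\Gamma\ge\tau/2$.} Take $H$ from Lemma~\ref{lem:angle} with $\psi=\psi_\tau$, and $J$ from Lemma~\ref{lem:radius} with $a=\tau$. Lemma~\ref{lem:geometry} and Eq.~\ref{eq:polar} give
\begin{align*}
|\bar\ell-\bar\ell'|&\le|J(r)-J(r')|+|H(\theta)-H(\theta')|,\\
|\ell-\ell'|&\le2|X-X'|+2|Y-Y'|+|H(\theta)-H(\theta')|.
\end{align*}
By (G2), Lemmas~\ref{lem:angle}--\ref{lem:planar} and Eq.~\ref{eq:integrals}, we get $\cG(\bar\ell)\le C\tau\sqrt{m/n}$ and $\cG(\ell)\le C(\beta+\tau\sqrt{m/n})$. Since $\tau\le2\Gamma$, Eq.~\ref{eq:claim} follows. With $\tau=K_y$, the argument for $\bar\ell$ uses no bound on $\mL$ or on the inputs. It thus covers $B=\infty$.

\emph{Case 2: $\Gamma<\tau/2$.} Then $q<1$, and so $\beta=q\tau\sqrt{m/n}$. For $0<a\le\tau$,
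\begin{equation}\label{eq:split}
\min\{\sinh r,\psi_\tau(\phi)\}\le r\,\frac{\sinh a}a+\psi_\tau(\phi)\,\mathbf 1\{\phi\le2/\sinh a\}.
\end{equation}
Indeed, when the indicator vanishes, the left side is at most $\min\{\sinh r,\sinh a\}$. This is at most $r\sinh(a)/a$ by convexity of $\sinh$. For the same reason, the last term in Eq.~\ref{eq:split} can be omitted when $a=\tau$.

That term is nonincreasing in $\phi$. Let $H$ be the function that Lemma~\ref{lem:angle} assigns to it. Order the two matrices so that $r\le r'$. Clipping increases neither $r$ nor $|r-r'|$. So Lemma~\ref{lem:geometry} and Eqs.~\ref{eq:polar} and~\ref{eq:split} bound both $|\ell-\ell'|$ and $|\bar\ell-\bar\ell'|$ by
\[
2\,\frac{\sinh a}a\big(|X-X'|+|Y-Y'|\big)+|H(\theta)-H(\theta')|.
\]
By (G2), Lemmas~\ref{lem:angle} and~\ref{lem:planar}, and Eq.~\ref{eq:integrals},
\begin{equation}\label{eq:tradeoff}
\max\{\cG(\ell),\cG(\bar\ell)\}\le C\sqrt{\frac mn}\left[q\tau\,\frac{\sinh a}a+\Big(1+\ln\frac{\sinh\tau}{\sinh a}\Big)\mathbf 1\{a<\tau\}\right].
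\end{equation}
If $\Gamma\le1$, choose $a=\tau$. The bracket is then $\sinh\Gamma\le2\Gamma$. If $\Gamma>1$, choose $a=\tau-\Gamma$, so that $a>\tau/2>1$. Since $\sinh a\le e^{-\Gamma}\sinh\tau$,
\[
q\tau\,\frac{\sinh a}a\le2e^{-\Gamma}\sinh\Gamma\le1,\qquad\ln\frac{\sinh\tau}{\sinh a}=\int_a^\tau\coth z\,dz\le2\Gamma.
\]
The bracket in Eq.~\ref{eq:tradeoff} is then at most $4\Gamma$. This proves Eq.~\ref{eq:claim}.

Parts (a) and (b) now follow from (G1), because $\ell_i\le\rho+K_y$, $\bar\ell_i\le2K_y$ and $\beta\le\rho/\sqrt n$. For (c), let $\mL^*$ minimize $R(T_\mL)$ over $\cL$. Then
\[
\E\hat R(\bar T_{\hat\mL})\le\E\hat R(\bar T_{\mL^*})=R(\bar T_{\mL^*})\le R(T_{\mL^*}),
\]
while $\E[R(\bar T_{\hat\mL})-\hat R(\bar T_{\hat\mL})]\le C\cE_n$ by (G1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Put $a=2K_y$ and $t_i(\vb)=d_1(\vb,\vy_i)\le a$. Since M\"obius translation is an isometry, the loss is
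\[
F\big(\min\{\|\mL\vu_i\|,a\},\ t_i(\vb),\ \angle(\mL\vu_i,-\vb\oplus_1\vy_i)\big)\le2a.
\]
Take $J$ from Lemma~\ref{lem:radius}, and $H$ from Lemma~\ref{lem:angle} with $\psi=\psi_a$. By Lemma~\ref{lem:geometry}, the increments of the loss are bounded by the sum of those of the three families
\[
J(\|\mL\vu_i\|),\qquad H(\angle(\mL\vu_i,-\vb\oplus_1\vy_i)),\qquad t_i(\vb).
\]
The first two have complexity at most $Ca\sqrt{(d+p)/n}$, by those lemmas and Eq.~\ref{eq:integrals}. For the third, write $t_i(\vb)=\int_0^a\mathbf 1\{t_i(\vb)>\epsilon\}\,d\epsilon$. The standard formula for the Poincar\'e distance gives
\[
t_i(\vb)>\epsilon\iff\|\vb-\vy_i\|^2>\sinh^2(\epsilon/2)\,(1-\|\vb\|^2)(1-\|\vy_i\|^2).
\]
By (G3), this family has complexity at most $Ca\sqrt{p/n}$. Conclude with (G2) and (G1).
\end{proof}

\subsection{Proofs of the lower bounds}

We use Assouad's argument in the following form.

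\begin{lemma}\label{lem:assouad}
Let $1\le k\le n$. Let $\vx_1,\dots,\vx_k$ be distinct inputs of radius at most $K_x$. Let $\vy_j^\pm$ be targets of radius at most $K_y$ with $d_1(\vy_j^+,\vy_j^-)\ge\Delta$. Suppose that for each $\sigma\in\{\pm\}^k$ some $\mL_\sigma\in\cL$ satisfies $T_{\mL_\sigma}(\vx_j)=\vy_j^{\sigma_j}$ for all $j$. Then $\mathfrak M_n\ge\frac{\Delta}{16}\sqrt{k/n}$.
\end{lemma}
\begin{proof}
Put $\gamma=\frac14\sqrt{k/n}$. Under $P_\sigma$, draw $j$ uniformly and set $\vx=\vx_j$. Set $\vy=\vy_j^{\sigma_j}$ with probability $(1+\gamma)/2$, and $\vy=\vy_j^{-\sigma_j}$ otherwise. By the triangle inequality, every map $T$ satisfies
\[
R(T)-R(T_{\mL_\sigma})\ge\frac\gamma k\sum_{j=1}^kd_1(T(\vx_j),\vy_j^{\sigma_j}).
\]
Let $\sigma,\sigma'$ differ only at $j$. The Kullback--Leibler divergence between the two laws of the sample is
\[
\frac nk\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac nk\,\frac{2\gamma^2}{1-\gamma}\le\frac16.
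\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimator, $d_1(\hat T(\vx_j),\vy_j^+)+d_1(\hat T(\vx_j),\vy_j^-)\ge\Delta$. Integrating against the minimum of the two laws gives
\[
\E_\sigma d_1(\hat T(\vx_j),\vy_j^{\sigma_j})+\E_{\sigma'}d_1(\hat T(\vx_j),\vy_j^{\sigma'_j})\ge\Delta/2.
\]
Averaged over $\sigma$, the expected excess risk is therefore at least $\gamma\Delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $(\vu,\mL,\mK,B)$ by $(\vu/K_x,K_x\mL,K_x\mK,K_xB)$, we may assume $K_x=1$. Then
\[
\rho=\|\mK\|_\op+B,\qquad\|\mK\|_\op\le\tau,\qquad mq^2\tau^2\le B^2.
\]
We describe points by their normal coordinates. We also use that $\sinh^{-1}(\kappa z)\ge\kappa\sinh^{-1}z$ for $\kappa\in[0,1]$ and $z\ge0$, by concavity. This already gives the second inequality in Eq.~\ref{eq:lower}.

\emph{Isometric reference.} Suppose $\mK^\top\mK=K_y^2\mI$, so that $\tau=K_y$. Take orthonormal vectors $\ve_1,\dots,\ve_m$ and unit vectors $\vf_j\perp\mK\ve_j$. The latter exist because $p\ge2$. Put
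\[
\mL_\sigma=\mK+q\tau\sum_{j=1}^m\sigma_j\vf_j\ve_j^\top\in\cL,\qquad\vu_j=\frac{\ve_j}{\sqrt{1+q^2}}.
\]
The vector $\mL_\sigma\vu_j$ depends only on $\sigma_j$. Its two values have length $\tau$ and form an angle $2\alpha$ with $\sin\alpha=q/\sqrt{1+q^2}\ge q/2$. By Eq.~\ref{eq:iso}, Lemma~\ref{lem:assouad} applies with $k=m$ and $\Delta=\sinh^{-1}(q\sinh\tau)$. This proves Eq.~\ref{eq:lower} with $\zeta=1$.

\emph{General reference.} We spend part of the norm budget on reaching a radius $t$ close to $\tau$, and the rest on rotations. Put
\[
\eta=\frac\zeta2=\frac{\rho+1-\tau}{2(\rho+1)},\qquad t=\min\{\tau,(1-\eta)\rho\},\qquad\lambda=\min\{\sqrt{1-\eta}\,B,\ 2\tau\}.
\]
Since $\eta\le1/2$ and $\eta\rho\le(\rho+1-\tau)/2$, we have $t\ge\tau/2$ and $t\ge\tau-1/2$. The addition formula then gives
\[
\sinh\tau\le2\sinh t\,\cosh(\tau-t)\le3\sinh t.
\]
Let $k=\min\{d-1,n\}$, so that $m/2\le k\le m$. Choose unit vectors $\ve_0,\vf_0$ with $\mK^\top\vf_0=\|\mK\|_\op\ve_0$, and extend $\ve_0$ to an orthonormal system $\ve_0,\dots,\ve_k$. For $1\le j\le k$, put
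\[
\mL_0=\mK+\lambda\vf_0\ve_0^\top,\qquad\vz_j=\sqrt{1-\eta}\,\ve_0+\sqrt\eta\,\ve_j,
\]
and choose a unit vector $\vf_j\perp\mL_0\vz_j$. Define
\[
\mL_\sigma=\mL_0+\sqrt\eta\,q\tau\sum_{j=1}^k\sigma_j\vf_j\ve_j^\top.
\]
Then $\|\mL_\sigma-\mK\|_\Fr^2=\lambda^2+k\eta q^2\tau^2\le B^2$, and $\mL_\sigma\vz_j=\mL_0\vz_j+\sigma_j\eta q\tau\,\vf_j$. The length $N_j$ of this vector does not depend on $\sigma$. It satisfies
\[
4\tau\ge N_j\ge\|\mL_0\vz_j\|\ge\langle\vf_0,\mL_0\vz_j\rangle=\sqrt{1-\eta}\,(\|\mK\|_\op+\lambda)\ge t.
\]
The inputs $\vu_j=t\vz_j/N_j$ are thus distinct and have length at most $1$. The two values of $\mL_\sigma\vu_j$ have length $t\le K_y$. They form an angle $2\alpha_j$ with $\sin\alpha_j=\eta q\tau/N_j\ge\zeta q/8$. By Eq.~\ref{eq:iso}, their hyperbolic distance is at least
\[
2\sinh^{-1}\Big(\frac{\zeta q\sinh\tau}{24}\Big)\ge\frac1{12}\sinh^{-1}(\zeta q\sinh\tau).
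\]
Lemma~\ref{lem:assouad} now gives Eq.~\ref{eq:lower}.

\emph{Matching bounds.} In cases (i)--(iii) we have $\zeta\ge1/2$. So $\mathfrak M_n\asymp\cE_n$ by Theorem~\ref{thm:upper}(c). Integrating Eq.~\ref{eq:upper} over $\delta$ gives the upper bound on $\mathfrak U_n$.

An empirical risk minimizer over $\{T_\mL:\mL\in\cL\}$ has expected excess risk at most $\mathfrak U_n$, so $\mathfrak U_n\ge\mathfrak M_n$. Finally, take $\ve_0,\vf_0$ as above, so that also $\mK\ve_0=\|\mK\|_\op\vf_0$. Let $(\vu,\vw)$ equal $(\vzero,\vzero)$ or $(\ve_0,-K_y\vf_0)$ with equal probability. The loss of the matrix $\mK+B\vf_0\ve_0^\top$ is then $0$ or $\rho+K_y$ with equal probability. Khintchine's inequality gives $\mathfrak U_n\ge c(\rho+K_y)/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $t=\ln n$, and let $\ve_*,\ve_0,\ve_1,\dots,\ve_{n^3}$ be the standard basis. Draw $j$ uniformly from $\{1,\dots,n^3\}$ and an independent uniform sign $\sigma$. Set
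\[
\vu=\frac t{\sqrt2}(\ve_0+\ve_j),\qquad\vw=t\Big(\sqrt{1-1/n}\;\ve_0+\frac\sigma{\sqrt n}\,\ve_*\Big).
\]
The target is independent of the input and takes two equally likely values. By the triangle inequality and Eq.~\ref{eq:iso}, every map $T$ has
\begin{equation}\label{eq:bayes}
R(T)\ge\sinh^{-1}\big(\sinh(t)/\sqrt n\big)=\tfrac12\ln n+o(1).
\end{equation}

With probability at least $1-1/n$, the sampled indices $j_1,\dots,j_n$ are distinct. Assume this, and define $\mL_0$ by
\[
\mL_0\ve_0=\sqrt{2-2/n}\;\ve_0,\qquad\mL_0\ve_{j_i}=\sigma_i\sqrt{2/n}\;\ve_*,
\]
with all other columns zero. It fits the sample exactly, and $\|\mL_0\|_\Fr^2\le4$. Hence every minimizer satisfies $\hat R(T_{\hat\mL})\le4$ and $\|\hat\mL\|_\Fr\le2$. With Eq.~\ref{eq:bayes}, this gives the stated gap for large $n$.

It remains to check non-degeneracy. Setting a column $\hat\mL\ve_j$ with $j\ge1$ to zero changes at most one loss, and the new value of that loss is at most $3t$. Optimality therefore gives $\|\hat\mL\ve_j\|^2\le3t/n$. The $i$th loss is at least $t-\|\hat\mL\vu_i\|$, so
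\[
t-4\le\frac1n\sum_i\|\hat\mL\vu_i\|\le\frac t{\sqrt2}\Big(\|\hat\mL\ve_0\|+\sqrt{3t/n}\Big).
\]
Thus $\|\hat\mL\ve_0\|\ge\sqrt2-o(1)$. On the support of $P$, we have $\vx=\tanh(t/2)\,\vu/t$ and $\vy=\tanh(t/2)\,\vw/t$. Using also $\|\hat\mL\ve_*\|\le2$, we obtain $\|\hat\mL\vx\|\ge1-o(1)$ and $\|\hat\mL\vy\|\ge\sqrt2-o(1)$, uniformly on the support.
\end{proof}

\end{document}
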